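# How Expressive Must a Backbone Be to Compute the Score of a Graph Diffusion Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) expanded the score of a graph diffusion model in graph polynomials and deduced that a backbone can express the score if it can count every substructure of the training set. They left open whether weaker backbones also can. We answer this question in terms of Weisfeiler–Leman order. Let $\nu$ be the size of the largest matching in a training graph. Order $2\nu$ always suffices, and order $\Omega(\nu)$ is necessary for **every** training distribution whose graphs omit a fixed forest. In particular, every dataset of connected bounded-degree graphs on $n$ nodes needs order $\Theta(n)$. Among subgraph-closed classes the forest condition is the exact boundary, because uniformly random trees need only order two. For maximum degree $\Delta$ we prove the lower bound $\Omega_\varepsilon(\nu/\Delta^{2+\varepsilon})$, under both Gaussian and discrete noise, and show that a factor $\Delta$ must be lost.

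## 1 Introduction

A graph diffusion model learns to recover a graph from a noisy adjacency matrix. The target of this training is the score function. The backbone that estimates it is usually a graph neural network (GNN) of limited expressivity, so it matters which backbones can represent the target at all.

Wang et al. (2025) wrote the Gaussian score using a ratio of two infinite series of graph polynomials, whose coefficients are expected subgraph counts. This gives a sufficient condition: the backbone should express the polynomials of all training substructures. It gives no lower bound. A sum of hard polynomials can be easy, since the contributions of different training graphs can cancel.

There is a second obstacle. The usual proofs that a pattern is hard to count use input graphs much larger than the pattern, whereas a denoiser only receives inputs of the same size as its training graphs.

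We overcome both obstacles. Our contributions are:

- **A converse for arbitrary datasets.** If the training graphs omit a fixed forest, the required order is $\Theta(\nu)$, whatever the graphs and their probabilities are.
- **Polynomial dependence on the degree.** Order $\Omega_\varepsilon(\nu/\Delta^{2+\varepsilon})$ is necessary, also in discrete diffusion. Under Gaussian noise this yields order $\Theta(n)$ for all datasets of sparse graphs with linear-size matchings.
- **Sharpness.** We give datasets on which cancellation makes the score far easier than counting substructures. They show that both the forest condition and a polynomial loss in $\Delta$ are needed.

## 2 Preliminary

Graphs are simple and have node set $[n]$. Input matrices are symmetric with zero diagonal, and we index them by unordered pairs. The training distribution $p$ is permutation invariant, and a *training graph* is a graph in its support. We write $\nu\ge1$ for the largest size of a matching in any training graph. Subgraphs need not be induced, and $\operatorname{tw}$ denotes treewidth.

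We measure expressivity by the $k$-dimensional folklore Weisfeiler–Leman test, $k\ge1$, in its game form (Cai et al., 1992; Hella, 1996). The game is played on two matrices $X,X'$ with $k+1$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator names a bijection of $[n]$, and Spoiler puts the pair on a node and its image. Duplicator must keep the equalities and entries among pebbled nodes the same on both sides.

We write $(X,\mathbf u)\equiv_k(X',\mathbf u')$ if she can play forever from pebbles on the tuples $\mathbf u,\mathbf u'$. Empty tuples are omitted. A tuple of matrices is treated as one matrix with vector entries.

A link-level function $g$ has **order $k$** if $g(X)_{ij}=g(X')_{i'j'}$ whenever $(X,i,j)\equiv_k(X',i',j')$. Message passing with global readout has order one and PPGN (Maron et al., 2019) has order two, at any width and depth. We use three standard facts.

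- **(P1)** Equivalence is preserved by entrywise maps and by shortening the tuples.
- **(P2)** If $(X,\mathbf u)\equiv_k(X',\mathbf u')$ and $|\mathbf u|+j\le k+1$, there is a bijection $\mathbf v\mapsto\mathbf v'$ of $[n]^j$ with $(X,\mathbf{uv})\equiv_k(X',\mathbf u'\mathbf v')$.
- **(P3)** Equivalence preserves weighted homomorphism counts from multigraphs with a tree decomposition of width $k$, also when they are rooted at nodes of one bag. This follows from (P1) and (P2) by summing out one node at a time (cf. Dvořák, 2010).

## 3 Which Backbones Can Express the Score?

### 3.1 Graph Diffusion Model

A graph $A_0\sim p$ is corrupted independently on each pair $e$, with likelihoods $q_t(\cdot\mid0)$ and $q_t(\cdot\mid1)$. Transform the noisy matrix $A_t$ entrywise by
$$Y_e=\frac{q_t((A_t)_e\mid1)}{q_t((A_t)_e\mid0)}-1.$$
We consider two kinds of noise.

- **Gaussian.** Here $(A_t)_e\sim\mathcal N(\alpha_t(A_0)_e,\beta_t^2)$ with $\alpha_t,\beta_t>0$. Then $1+Y_e=\exp\big((\alpha_t(A_t)_e-\alpha_t^2/2)/\beta_t^2\big)$.
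- **Discrete.** Each entry is kept with probability $\alpha\in(0,1)$ and otherwise redrawn from a fixed law $(\pi_0,\pi_1)$ with $\pi_0,\pi_1>0$. Then $Y_e$ equals $y_1=\frac{\alpha}{(1-\alpha)\pi_1}$ on edges of $A_t$ and $y_0=-\frac{\alpha}{\alpha+(1-\alpha)\pi_0}$ on non-edges.

By Bayes' rule, the denoiser $D_e=\Pr(e\in A_0\mid A_t)$ is
$$D_e=(1+Y_e)\frac{\partial_eZ(Y)}{Z(Y)},\qquad Z(Y)=\mathbb E\prod_{e\in A_0}(1+Y_e).\tag{1}$$
Under Gaussian noise the score is $\nabla\log p_t(A_t)=(\alpha_tD-A_t)/\beta_t^2$.

Let $\operatorname{ord}(p)$ be the least order of the Gaussian score, or equivalently of $D$. It does not depend on $t$, because $(A_t)_e\mapsto Y_e$ is a bijection onto $(-1,\infty)$.

### 3.2 Graph Polynomial Bases

A *pattern* with $r$ edges is a partition $\sigma$ of the half-edges $[r]\times\{0,1\}$ that separates the two halves of each edge. Its blocks are the nodes of a loopless multigraph. We write $\rho\le\sigma$ if $\rho$ refines $\sigma$, that is, if $\rho$ arises by splitting nodes. Define
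$$\hom(\sigma,Y)=\sum_{f:V(\sigma)\to[n]}\ \prod_{uv\in E(\sigma)}Y_{f(u)f(v)}.$$

Let $\phi(\sigma)$ be the probability that $A_0$ contains a fixed copy of $\sigma$. Set $\phi(\sigma)=0$ if $\sigma$ has parallel edges or more than $n$ nodes. Thus $\phi$ is a normalized expected subgraph count. The *cumulants* $\kappa$ are defined recursively by
$$\phi(\sigma)=\sum_{\rho\le\sigma}\kappa(\rho).\tag{2}$$
These are the fracture coefficients of Roth et al. (2021), with probabilities in place of a graph property.

### 3.3 Score Function Expressed with Finitely Many Polynomials

**Theorem 3.1.** *If the training graphs have at most $m$ edges, the denoiser is given by (1) with*
$$Z(Y)=\sum_{r=0}^m\frac1{2^rr!}\sum_{\sigma\text{ with }r\text{ edges}}\kappa(\sigma)\hom(\sigma,Y).$$
*Under either noise it has order $\max\{\operatorname{tw}(\sigma):\kappa(\sigma)\ne0\}$, which is at most $2\nu$.*

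Compared with the expansion of Wang et al., this formula is finite, covers discrete noise, and lets the number of edges vary. It follows from a standard change of basis (Appendix A). Its role is to locate the difficulty: cumulants are alternating sums, and a lower bound must show that they cannot all vanish on patterns of large treewidth.

### 3.4 The Order That Every Backbone Needs

The following is our main result.

**Theorem 3.2.** *Let $p$ be any permutation-invariant distribution on $n$-node graphs.*

**(a)** *If no training graph contains the forest $T$, then*
$$c_T\,\nu\le\operatorname{ord}(p)\le2\nu,\qquad c_T=2^{-O(|V(T)|)}.$$

**(b)** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if all training graphs have maximum degree at most $\Delta$, then*
$$\operatorname{ord}(p)\ge c_\varepsilon\,\nu/\Delta^{2+\varepsilon}.$$
*The same lower bound holds for the discrete denoiser at all but finitely many noise levels $\alpha$.*

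The proofs are in Appendices B–D. The theorem has three immediate consequences.

- A connected graph of maximum degree four has a matching of size at least $(n-1)/7$. Every dataset of such molecular skeletons therefore needs order $\Theta(n)$.
- Below the required order, there are two fixed inputs and links on which every backbone gives the same answer although the true values differ. No increase in width or depth gives uniform approximation on compact sets.
- Under discrete noise those inputs have positive probability. The excess squared denoising loss then has a positive lower bound independent of the backbone's size.

When every training graph has a large matching, sparsity can replace the degree bound.

**Corollary 3.3.** *If every training graph has at most $m$ edges and a matching of size $\mu\ge1$, then*
$$\operatorname{ord}(p)\ge c'_\varepsilon\,\mu\,(\mu/m)^{2+\varepsilon},$$
*where $c'_\varepsilon>0$ depends only on $\varepsilon$.*

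For example, every dataset of planar graphs with perfect matchings needs order $\Theta(n)$.

### 3.5 Graph Diffusion Models with Weak Backbones

**Proposition 3.4.**

1. *The uniform distribution on labeled $n$-node trees has $\nu=\lfloor n/2\rfloor$ and $\operatorname{ord}(p)\le2$.*
2. *For $n\ge2\nu$, the uniform distribution on graphs with $\nu$ edges and maximum degree at most $\Delta$ has $\operatorname{ord}(p)\le2\nu/(\Delta+1)+1$.*

In the first example, the condition of Wang et al. asks for the polynomial that counts Hamiltonian paths. That polynomial needs order $\Omega(n)$, by the proof of Theorem 3.2 applied to the dataset of such paths. So their condition is not necessary in general. The second example shows that the exponent in Theorem 3.2(b) cannot be lowered below one.

Theorem 3.2(a) and the first example together give a dichotomy.

**Corollary 3.5.** *Let $\mathcal C$ be a class of graphs closed under subgraphs. Then $\operatorname{ord}(p)=\Theta(\nu)$ holds uniformly over all $p$ supported in $\mathcal C$ if and only if some forest is missing from $\mathcal C$.*

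## 4 Related Work

### 4.1 Diffusion Models for Graphs

Gaussian diffusion on adjacency matrices was developed by Niu et al. (2020) and Jo et al. (2022). Our discrete noise is that of DiGress (Vignac et al., 2023). The closest work is Wang et al. (2025), who introduced the graph polynomial view of the score and proved the sufficient condition discussed above. Revolinsky et al. (2026) investigate message passing as a backbone for discrete graph generation.

### 4.2 Expressivity of Graph Neural Networks

Puny et al. (2023) measure expressivity by equivariant polynomials. The use of the homomorphism basis to analyze subgraph counting follows Curticapean et al. (2017). Neuen (2024) and Lanzinger and Barceló (2024) show that, on inputs of unbounded size, the order of a fixed combination of counts is the largest treewidth with a nonzero coefficient. This leaves open which coefficients vanish. Roth et al. (2021) prove non-vanishing for minor-closed and other properties by counting modulo a prime, a method that does not apply to arbitrary real weights.

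For inputs as small as the pattern, Dawar and Wilsenach (2020) prove a linear lower bound for counting perfect matchings. In our language, this concerns one particular dataset. Dawar et al. (2026) characterize bounded order for single homomorphism polynomials, and for subgraph polynomials and linear combinations of sublinear size. Theorem 3.2 treats arbitrary mixtures, including spanning patterns, and gives linear bounds.

Our indistinguishable inputs come from the construction of Cai et al. (1992), analyzed as in Dawar and Richerby (2007). The new ingredients are Lemmas C.1 and D.1, which rule out cancellation.

## 5 Conclusion

For every dataset that omits a fixed forest, the order needed to express the score is determined, up to a constant factor, by the largest matching. No choice of mixture weights removes this requirement. Once all forests are allowed, cancellation can reduce the order from linear to two.

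## 6 Limitation

Like the theorem of Wang et al., our results concern exact expression of the score. They do not give a constant lower bound on sampling error. The Gaussian witnesses have repeated entries and form a null set, and the loss gap under discrete noise may be very small. Our constants are also too small to explain experiments on graphs with few nodes.

The best exponent of $\Delta$ lies between one and two, and we do not determine it. We do not classify dense datasets or treat node features.

## References

- Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*
- Cai, J., Fürer, M., Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*.
- Curticapean, R., Dell, H., Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*.
- Dawar, A., Pago, B., Seppelt, T. (2026). Symmetric algebraic circuits and homomorphism polynomials. *ITCS*. arXiv:2502.06740.
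- Dawar, A., Richerby, D. (2007). The power of counting logics on restricted classes of finite structures. *CSL*.
- Dawar, A., Wilsenach, G. (2020). Symmetric arithmetic circuits. *ICALP*.
- Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*.
- Grohe, M., Marx, D. (2009). On tree width, bramble size, and expansion. *JCTB*.
- Hella, L. (1996). Logical hierarchies in PTIME. *Inform. and Comput.*
- Jo, J., Lee, S., Hwang, S. J. (2022). Score-based generative modeling of graphs via the system of stochastic differential equations. *ICML*.
- Krivelevich, M. (2018). Finding and using expanders in locally sparse graphs. *SIAM J. Discrete Math.*
- Lanzinger, M., Barceló, P. (2024). On the power of the Weisfeiler-Leman test for graph motif parameters. arXiv:2309.17053.
- Maron, H., Ben-Hamu, H., Serviansky, H., Lipman, Y. (2019). Provably powerful graph networks. *NeurIPS*.
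- Neuen, D. (2024). Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011.
- Niu, C., et al. (2020). Permutation invariant graph generation via score-based generative modeling. *AISTATS*.
- Puny, O., et al. (2023). Equivariant polynomials for graph neural networks. *ICML*.
- Pyber, L., Rödl, V., Szemerédi, E. (1995). Dense graphs without 3-regular subgraphs. *JCTB*.
- Revolinsky, J., Shomer, H., Tang, J. (2026). Local message-passing for discrete graph generation. arXiv:2603.08825.
- Roth, M., Schmitt, J., Wellnitz, P. (2021). Detecting and counting small subgraphs, and evaluating a parameterized Tutte polynomial. arXiv:2011.03433.
- Seymour, P., Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *JCTB*.
- Vignac, C., et al. (2023). DiGress: Discrete denoising diffusion for graph generation. *ICLR*.
- Wang, X., Liu, Y., Pang, L., Chen, S., Zhang, M. (2025). Do graph diffusion models accurately capture and generate substructure distributions? arXiv:2502.02488.
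- Zhang, B., Luo, S., Wang, L., He, D. (2023). Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*.

## Appendix A. The Finite Expansion

*Proof of Theorem 3.1.* Expanding (1) gives
$$Z=\sum_S\Pr(S\subseteq A_0)\prod_{e\in S}Y_e,$$
where $S$ ranges over sets of at most $m$ pairs. Each $S$ of size $r$ is listed by $2^rr!$ maps $f:[r]\times\{0,1\}\to[n]$. Hence the degree-$r$ part is
$$\frac1{2^rr!}\sum_f\phi(\ker f)\prod_{i=1}^rY_{f(i,0)f(i,1)},$$
where $\ker f$ is the partition into fibres and maps that create loops contribute zero. Substituting (2) and exchanging sums proves the formula.

The derivative of $\hom(\sigma,Y)$ is a sum of counts rooted at the two ends of a deleted edge. These ends share a bag in any tree decomposition of $\sigma$, so (P3) gives the stated order.

If $\kappa(\sigma)\ne0$, some $\rho\le\sigma$ has $\phi(\rho)>0$. The ends of a maximal matching of $\rho$ form a vertex cover of size at most $2\nu$. Their images cover $\sigma$, so $\operatorname{tw}(\sigma)\le2\nu$. ∎

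## Appendix B. Indistinguishable Inputs

Call $Z$ *$k$-invariant* if $Y\equiv_kY'$ implies $Z(Y)=Z(Y')$ for all real inputs. In that case, by (P1), equivalent tuples $(Y^i)$ and $(Y'^i)$ satisfy $Z(\sum z_iY^i)=Z(\sum z_iY'^i)$ as polynomials in $z$.

**Lemma B.1.** *If $\operatorname{ord}(p)\le k$, then $Z$ is $k$-invariant.*

*Proof.* Let $Y\equiv_kY'$. For small $\lambda$, the matrices $\lambda Y$ and $\lambda Y'$ are the transforms of equivalent noisy inputs. By (1),
$$\frac{d}{d\lambda}\log Z(\lambda Y)=\sum_e\frac{Y_eD_e}{1+\lambda Y_e}.$$
By (P2) this sum is the same for $Y'$. Since $Z(0)=1$, the polynomials $Z(\lambda Y)$ and $Z(\lambda Y')$ agree near zero, and hence everywhere. ∎

We will prove the Gaussian lower bounds for every $k$ such that $Z$ is $k$-invariant. The next lemma is the Cai–Fürer–Immerman argument in the form we need.

**Lemma B.2.** *Let $K$ be a connected simple graph with $\operatorname{tw}(K)>k$, and let $B_v\subseteq[n]$, for $v\in V(K)$, be disjoint sets. Let $\mathbf Y$ be a tuple that includes a matrix $Y^e$ for each edge $e=uv$ of $K$, supported between $B_u$ and $B_v$. Suppose that, for any distinct edges $e,e'$ of $K$ at a node $v$, some permutation of $B_v$ negates $Y^e$ and $Y^{e'}$ and fixes all other matrices of the tuple. Then $\mathbf Y\equiv_k\mathbf Y^{(e_0)}$ for every edge $e_0$ of $K$, where $\mathbf Y^{(e)}$ denotes $\mathbf Y$ with $Y^e$ negated.*

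*Proof.* An *$e$-map* is an isomorphism from $\mathbf Y^{(e)}$ to $\mathbf Y^{(e_0)}$ that preserves each $B_v$ and fixes all other nodes. The identity is an $e_0$-map. As a map from $\mathbf Y$, an $e$-map is incorrect only on pairs between the two sets at the ends of $e$. If $e,e'$ meet at $v$, the hypothesis turns an $e$-map into an $e'$-map by changing it on $B_v$ alone.

Regard a pebble in $B_v$ as a cop on $v$. By Seymour and Thomas (1993), when $\operatorname{tw}(K)>k$ a robber can evade $k+1$ cops forever. He sees where the next cop will land and runs along a path that avoids the stationary cops.

Duplicator maintains an $e$-map that agrees with the pebbles, with the robber at a cop-free end of $e$. Such a position is not lost.

When Spoiler lifts a pair, she considers for each $v$ the robber's reply to a cop landing on $v$. Moving $e$ along his path gives a map $g_v$ that is unchanged on all pebbled sets. She names the bijection that equals $g_v$ on $B_v$ for every $v$ and is the identity elsewhere. If Spoiler plays in $B_v$, she continues with $g_v$. Otherwise she keeps her map. ∎

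**Lemma B.3.** *Let $\sigma$ be a simple pattern with $r$ edges and $\kappa(\sigma)\ne0$. Suppose it contains a connected $q$-regular graph $K$ with $\operatorname{tw}(K)>k$, and $n\ge2^{q-1}|V(K)|+2r$. Then $Z$ is not $k$-invariant, and the discrete denoiser has order $k$ for only finitely many $\alpha$.*

*Proof.* Say that a refinement of $\sigma$ *keeps $K$* if, at each node of $K$, the half-edges of $K$ stay in one block. Replace $\sigma$ by a minimal refinement that keeps $K$ and has nonzero cumulant.

For $v\in V(K)$, let $B_v$ consist of the sign vectors with product $1$, indexed by the edges of $K$ at $v$. For every other node of $\sigma$, let $B_v$ be a singleton. These sets fit disjointly in $[n]$. For each edge $e=uv$ of $\sigma$, define $Y^e$ between $B_u$ and $B_v$ by
$$Y^e_{\xi\xi'}=\xi_e\xi'_e\quad\text{if }e\in E(K),\qquad Y^e_{\xi\xi'}=1\quad\text{otherwise},$$
and let it vanish elsewhere. Number the edges so that edge $1$ lies in $K$. Negating two coordinates of the sign vectors verifies the hypothesis of Lemma B.2, so $\mathbf Y\equiv_k\mathbf Y^{(1)}$.

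Let $\Psi(Y^1,\dots,Y^r)$ be the coefficient of $z_1\cdots z_r$ in $Z(\sum z_eY^e)$. It is multilinear. As in Appendix A,
$$\Psi(\mathbf Y)=\sum_{\rho\le\sigma}\kappa(\rho)\sum_f\prod_eY^e_{f(e)},$$
where $f$ sends each node of $\rho$ into the set $B_v$ of the node $v$ containing it.

The inner sum factors over the nodes of $\rho$. For a nonempty proper subset $S$ of the edges of $K$ at $v$, we have $\sum_{\xi\in B_v}\prod_{e\in S}\xi_e=0$. So only refinements that keep $K$ contribute, and minimality gives
$$\Psi(\mathbf Y)=\kappa(\sigma)\prod_v|B_v|\ne0.$$
Since $\Psi(\mathbf Y^{(1)})=-\Psi(\mathbf Y)$, the polynomial $Z$ is not $k$-invariant.

For discrete noise, write $Y^e=Y^e_+-Y^e_-$, using the indicators of the entries $\pm1$. By multilinearity, there are signs $s_2,\dots,s_r$ such that $\Psi$ differs, by some $c\ne0$, on
$$(G^e)=(Y^1_+,Y^2_{s_2},\dots,Y^r_{s_r})\quad\text{and}\quad(G'^e)=(Y^1_-,Y^2_{s_2},\dots,Y^r_{s_r}).$$
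These tuples are equivalent by (P1). Within each tuple the supports are disjoint, because $\sigma$ is simple. Thus $G_S=\sum_{e\in S}G^e$ and $G'_S=\sum_{e\in S}G'^e$ are equivalent graphs for every $S\subseteq[r]$.

Let $Z_S(\alpha)$ and $Z'_S(\alpha)$ be the values of $Z$ at the transforms of these graphs. The first transform has entries $y_0+(y_1-y_0)(G_S)_e$. Inclusion–exclusion retains only the monomials that use all $r$ matrices, so as $\alpha\to0$,
$$\sum_S(-1)^{r-|S|}(Z_S-Z'_S)=c\,(y_1-y_0)^r+O(\alpha^{r+1}).$$
Since $y_1-y_0\sim\alpha/(\pi_0\pi_1)$, the rational functions $Z_S$ and $Z'_S$ differ for some $S$. Both equal $1$ at zero, so their logarithmic derivatives agree at only finitely many $\alpha$.

By (1), each logarithmic derivative has the form $\sum_eD_e\frac d{d\alpha}\log(1+Y_e)$. By (P2), the two agree at every $\alpha$ for which the denoiser has order $k$. ∎

## Appendix C. Datasets That Omit a Forest

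Assume that $Z$ is $k$-invariant. We show that if $k$ is small compared with $\nu$, the training graphs must contain larger and larger trees.

We use the following consequence of the expansion of random cubic graphs (Bollobás, 1988; Grohe and Marx, 2009). There is $\eta\in(0,1]$ such that, for each even $s\ge4$, some simple cubic graph on $s$ nodes has treewidth at least $\eta s$.

Let $M(R)$ be the largest number of disjoint copies of a tree $R$ in one training graph. Let $S_a$ be the double star, consisting of an edge with $a\ge0$ further leaves at each end.

**Lemma C.1.** *Suppose that the tree $R$ contains $S_a$ and has an edge $xy$ such that the component of $x$ in $R-xy$ is a star with centre $x$ and $a$ leaves. Let $R^+$ be $R$ with a new leaf at $x$. Then*
$$M(R^+)\ge\frac\eta{45}M(R)-k.$$

*Proof.* Let $s$ be the largest even integer with $9s/2\le M(R)$. If $s<4$, the right side is negative. Otherwise take a cubic graph $F$ on $s$ nodes with $\operatorname{tw}(F)\ge\eta s$. Call the component of $y$ in $R-xy$, rooted at $y$, the *tail*.

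*Step 1: placements.* For each node $v$ of $F$, create six *ports*, each with $a$ private leaves, and two copies of the tail. Four ports are *main*. They are named by the sign vectors with product $1$, indexed by the edges at $v$. The other two are *spare*. Let $H$ be the forest formed by all these stars and tails.

There are five *ends* at $v$. Three are the half-edges of $F$. The other two, the *probes*, are the free ends of new edges leaving the roots of the two tails. A *placement* assigns every end at each $v$ to a port of $v$, and so extends $H$ to a simple graph.

If all ends get distinct ports, this graph consists of $3s/2$ copies of $S_a$, $2s$ copies of $R$ and $s$ stars. It is then a subgraph of $9s/2$ disjoint copies of $R$. In particular, the construction fits in $[n]$.

Let $\Phi$ of a placement be the probability that $A_0$ contains its graph. By permutation invariance, $\Phi$ depends only on how the five ends at each node are partitioned by their ports. Extend $\Phi$ multilinearly to formal combinations of these partitions. Writing $\hat0$ for the partition into singletons, we have shown that $\Phi(\hat0,\dots,\hat0)>0$.

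*Step 2: a local identity.* Call a partition *good* if some probe is not a singleton. For $j=0,1,2$, let $C_v^j$ be the sum of the partitions given by all local placements of the following kind:

- the three half-edges go to main ports $\xi,\xi',\xi''$, with weight $\xi_1\xi'_2\xi''_3$;
- the first $j$ probes go to arbitrary main ports;
- each remaining probe goes to its own spare port.

A partition that is not good is determined by a partition of the three half-edges, say into $c$ classes. The placements of the half-edges that induce it have total weight $4,-4,8$ for $c=1,2,3$ respectively. With $u=4-c$, the probes can remain singletons in $1$, $u$ and $u(u-1)$ ways for $j=0,1,2$.

Now $6-4u+u(u-1)=(u-2)(u-3)$ vanishes for $c=1,2$ and equals $2$ for $c=3$. Hence
$$\hat0=C_v+G_v,\qquad C_v=\tfrac1{16}\big(6C_v^0-4C_v^1+C_v^2\big),$$
where $G_v$ is a combination of good partitions. Therefore
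$$0<\sum_{U\subseteq V(F)}\Phi\big((G_v)_{v\in U},(C_v)_{v\notin U}\big).\tag{3}$$

*Step 3: terms with $|U|<\eta s-k$ vanish.* For such $U$, some component $K$ of $F-U$ has treewidth greater than $k$. By multilinearity, it suffices to fix one local placement at each $v\in U$ and one sum $C_v^j$ at each other node.

Let $Y^0$ be the adjacency matrix of $H$. For each edge of $F$ and each probe edge, let $Y^i$ record its possible positions, weighted by the product of the weights of its two ends. A half-edge of $e$ at $v\notin U$ has weight $\xi_e$ on the main port $\xi$. Every other end has weight $1$ on its allowed positions.

These matrices have disjoint supports. The quantity under consideration is therefore the coefficient of
$$z_0^{|E(H)|}\prod_{i\ge1}z_i\quad\text{in}\quad Z\Big(\sum_iz_iY^i\Big).$$

For $v\in V(K)$, let $B_v$ consist of the main ports and their leaves. Negating two coordinates of the main ports, and moving the leaves with them, negates the two corresponding matrices and fixes all others. By Lemma B.2 and $k$-invariance, the coefficient is unchanged when the matrix of one edge of $K$ is negated. It also changes sign, so it is zero.

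*Step 4: extracting trees.* By (3), some placement with $\Phi>0$ is good at each node of a set $U$ with $|U|\ge\eta s-k$. At such a node, a probe shares its port with another end. The port, its leaves, the probe edge and its tail form a copy of $R$, and the other edge extends it to $R^+$.

This copy lies in the gadgets of the node and its neighbours. Greedily choose at least $|U|/10$ nodes of $U$ at pairwise distance at least three. Their copies are disjoint. Since $s\ge2M(R)/9-2$ and $k\ge1$,
$$M(R^+)\ge\frac{\eta s-k}{10}\ge\frac\eta{45}M(R)-k.\qquad∎$$

*Proof of Theorem 3.2(a).* Extend $T$ to a rooted tree on $b=|V(T)|$ nodes. Start from the single edge $S_0$, for which $M(S_0)=\nu$. Two applications of Lemma C.1, one at each end of the central edge, lead from $S_a$ to $S_{a+1}$. Continue up to $S_b$.

Next grow the rooted tree from a leaf of $S_b$, adding all children of a node before any of its grandchildren. Each step meets the hypothesis of Lemma C.1 with some $a<b$.

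After $L\le3b$ steps the current tree contains $T$, so its value of $M$ is zero. Iterating the lemma gives $0\ge(\eta/45)^L\nu-2k$. Lemma B.1 completes the lower bound, and Theorem 3.1 gives the upper bound. ∎

## Appendix D. Datasets of Bounded Degree

The next lemma says that moments and cumulants cannot both be confined to nodes of small degree. It is an algebraic relative of Marcinkiewicz's classical theorem on vanishing cumulants.

**Lemma D.1.** *Suppose all training graphs have maximum degree at most $\Delta$. Let $\tau$ be a pattern with $r\le\nu$ edges, and let $\ell\ge1$. There is $\sigma\le\tau$ with $\kappa(\sigma)\ne0$ such that, within each node of $\tau$, at most $\ell\Delta$ half-edges belong to nodes of $\sigma$ of degree at most $\ell$.*

*Proof. Step 1: an identity.* Grade $\mathbb Q[x_1,x_2,\dots]$ by $\deg x_j=j$, and call $x_1,\dots,x_\ell$ *small*. Write
$$E(z)=\exp\sum_{j\ge1}\frac{x_jz^j}{j!}=\sum_{j\ge0}\frac{b_jz^j}{j!},\qquad b_j=\sum_{\rho\text{ a partition of }[j]}\ \prod_{B\in\rho}x_{|B|}.$$
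Let $I$ be the homogeneous ideal generated by the $b_j$ with $j>\Delta$. In the quotient by $I+(x_j:j>\ell)$,
$$E(z_1)\cdots E(z_\ell)=\exp\sum_{j=1}^\ell\frac{x_jP_j}{j!},\qquad P_j=z_1^j+\dots+z_\ell^j.$$

The left side has total degree at most $\ell\Delta$ in the $z_i$. On the right, each monomial $\prod x_j^{a_j}$ appears multiplied by a nonzero rational multiple of $\prod P_j^{a_j}$. The power sums $P_1,\dots,P_\ell$ are algebraically independent, so these products are linearly independent over any $\mathbb Q$-algebra. Hence every monomial of degree greater than $\ell\Delta$ in the small variables vanishes in the quotient.

Modulo $I$, such a monomial is therefore a combination of monomials of the same degree, each containing a variable that is not small. Substituting this lowers the degree of the small part. By repetition, for every $d$,
$$x_1^d\equiv\text{a combination of degree-}d\text{ monomials with small part of degree}\le\ell\Delta\pmod I.\tag{4}$$

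*Step 2: applying it at every node.* Suppose we are given, for each node $v$ of $\tau$, a monomial $u_v$ of degree $\deg v$. Split each $v$ independently and uniformly at random into blocks, with one block of size $j$ for each factor $x_j$ of $u_v$. Let $\Lambda((u_v)_v)$ be the expected cumulant of the resulting pattern, and extend $\Lambda$ multilinearly.

We claim that $\Lambda$ vanishes when one argument lies in $I$. It suffices to take that argument to be $b_ju$, with $j>\Delta$ and $u$ a monomial, and the others to be monomials. For each monomial of $b_j$, the random splitting can be made by first choosing a uniform $j$-subset $S$ of the node, and then splitting $S$ and its complement. So the value of $\Lambda$ is an average of sums
$$g(\rho')=\sum_{\rho\text{ a partition of }S}\kappa(\rho\cup\rho'),$$
where $\rho'$ partitions all half-edges outside $S$ and refines $\tau$ there.

For every such $\rho'$, equation (2) gives
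$$\sum_{\rho''\le\rho'}g(\rho'')=\phi(\{S\}\cup\rho')=0,$$
because the node $S$ has degree greater than $\Delta$. Induction on $\rho'$ gives $g=0$, proving the claim.

Finally, $\Lambda((x_1^{\deg v})_v)$ is the cumulant of a matching with $r$ edges. This equals $\phi$ of the matching, which is positive. Replace each argument using (4). Some resulting term is nonzero, and one of the patterns averaged in that term is the required $\sigma$. ∎

We also use the following theorem of Pyber, Rödl and Szemerédi (1995). For each $q$ there is $C_q$ such that every graph with maximum degree at most $d$, where $d\ge2$, and average degree at least $C_q\log d$ has a $q$-regular subgraph. The passage from local sparsity to expansion below is standard (cf. Krivelevich, 2018).

*Proof of Theorem 3.2(b).* Fix an integer $h\ge6$ with $1/(h-1)\le\varepsilon/2$. Put
$$q=4h,\qquad\ell=\lceil C\log(2\Delta)\rceil,\qquad d=6\ell\Delta,$$
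where $C=C(q)$ is so large that $\ell\ge2^q$ and $\ell/2\ge C_q\log d$ for all $\Delta\ge1$. Put
$$s=\lfloor\nu/(2d)\rfloor,\qquad r=ds,\qquad a=\tfrac12\,s\,d^{-h/(h-1)}.$$

We will exclude every order $k\ge1$ with $k+1<a/4$. Then the order is at least $\max(1,a/4-1)\ge a/8$. This proves the theorem: if $s\ge1$, then $a\ge\nu d^{-2-\varepsilon/2}/8$, and if $s=0$, the bound is trivial for small $c_\varepsilon$. So assume $k+1<a/4$, which implies $s>16d$.

*Step 1: a locally sparse graph.* Choose a uniformly random simple graph with $s$ nodes and $r$ edges. Any $j$ given pairs are all edges with probability at most $(4d/s)^j$. For $1\le i\le a$, the probability that some $i$ nodes span at least $hi$ edges is at most
$$\Big(\frac{es}i\Big)^i\Big(\frac{ei}{2h}\Big)^{hi}\Big(\frac{4d}s\Big)^{hi}\le\Big(e\,d^h(i/s)^{h-1}\Big)^i\le(e/32)^i.$$
These bounds sum to less than one. So there is a graph in which any $i$ nodes, for $1\le i\le a$, span fewer than $hi$ edges. This property survives splitting nodes and passing to subgraphs.

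Split each node of this graph into as few nodes of degree at most $d$ as possible, and discard isolated nodes. This gives a simple pattern $\tau$ with at most $s+2r/d=3s$ nodes.

*Step 2: a regular subgraph.* Take $\sigma\le\tau$ from Lemma D.1. At most $3s\ell\Delta=r/2$ of its edges touch a node of degree at most $\ell$. The nodes of larger degree number at most $2r/\ell$. They therefore induce a graph of average degree at least $\ell/2$ and maximum degree at most $d$.

This graph contains a connected $q$-regular subgraph $K$. Moreover,
$$2^{q-1}|V(K)|+2r\le3r\le n.$$

*Step 3: its treewidth.* The graph $K$ has $2h|V(K)|$ edges, so $|V(K)|>a$. Any nonempty set $U$ of at most $a$ nodes has more than $2h|U|$ edges leaving it in $K$, and hence more than $|U|/2$ outside neighbours.

Suppose $K$ has a rooted tree decomposition of width at most $k$. Choose a lowest bag such that at least $a/2$ nodes occur below it but not in it. The root qualifies, so such a bag exists.

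The child subtrees divide these nodes into parts of size less than $a/2+k+1\le a$. All outside neighbours of each part lie in the bag. Either one part or a union of parts has size between $a/2$ and $a$. This set has more than $a/4>k+1$ outside neighbours, a contradiction.

Thus $\operatorname{tw}(K)>k$. Lemmas B.3 and B.1 exclude order $k$ under both kinds of noise. ∎

## Appendix E. Sparse Datasets and the Two Examples

*Proof of Corollary 3.3.* Let $k=\operatorname{ord}(p)$, and fix a set $U$ of $\lfloor\mu/2\rfloor$ nodes. Extend any matrix $Y'$ on $[n]\setminus U$ by setting $1+Y_e=\lambda^{|e\cap U|}$ on pairs that meet $U$. This preserves equivalence, since Duplicator can fix $U$ pointwise. We have
$$Z(Y)=\mathbb E\Big[\lambda^{\sum_{u\in U}\deg u}\prod_{e\in A_0-U}(1+Y'_e)\Big].$$

Let $p'$ be the law of $A_0-U$, conditioned on $\sum_{u\in U}\deg u$ taking its largest possible value. It is permutation invariant. Up to a positive factor, its polynomial is the leading coefficient in $\lambda$ above, so it is $k$-invariant.

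The support of $p$ is closed under relabeling, so under this conditioning $U$ consists of nodes of largest degree. Every other node has degree at most $2m/(|U|+1)\le4m/\mu$. Also, $A_0-U$ has a matching of size at least $\mu/2$. The proof of Theorem 3.2(b) bounds $k$ whenever the polynomial is $k$-invariant, and applying it to $p'$ gives the result. ∎

*Proof of Proposition 3.4.* Put $W_e=1+Y_e$.

**(1)** The posterior gives each spanning tree probability proportional to the product of its weights $W_e$. Let $L$ be the weighted Laplacian and $N=(L+\mathbf 1\mathbf 1^\top)^{-1}$. Kirchhoff's effective resistance formula gives
$$D_{ij}=W_{ij}(N_{ii}+N_{jj}-2N_{ij}).$$
By Cayley–Hamilton, $N$ is a polynomial in $L+\mathbf 1\mathbf 1^\top$ whose coefficients are determined by traces of powers. Row sums, matrix products and traces preserve order two by (P2), so $D$ has order two. That order two determines effective resistances was observed by Zhang et al. (2023).

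**(2)** A graph with $\nu$ edges has at most $h=\lfloor2\nu/(\Delta+1)\rfloor$ nodes of degree greater than $\Delta$. By inclusion–exclusion, $Z$ is proportional to $\sum_{|S|\le h}(-1)^{|S|}Z_S$. Here $Z_S$ is the sum of the coefficients of $z^\nu\prod_{v\in S}u_v^{d_v}$, over all choices of $d_v>\Delta$, in
$$\prod_{\{v,w\}}(1+zu_vu_wW_{vw}),\qquad u_v=1\text{ for }v\notin S.$$
The numerator $W_{ij}\partial_{ij}Z$ of (1) has the same form, with the factor of $\{i,j\}$ replaced by $zu_iu_jW_{ij}$.

List $S$ as a tuple. Both products are determined by:

- the entries and equalities among $(i,j,S)$;
- the multiset of entries in each row of $S$;
- the multiset of all entries.

By (P1) and (P2), the relation $\equiv_{h+1}$ on the tuples $(i,j,S)$ preserves these data. Summing over $S$ by (P2) shows that $D$ has order $h+1$. ∎
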